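\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\Pm}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Log}{Log}

\title{An explicit self-concordant barrier with optimal parameter for continuous- and discrete-time passivity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
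\maketitle

\begin{abstract}
An explicit barrier function is derived for the cone of passive systems with a given state equation and, more generally, for the cone of weights for which the Kalman--Yakubovich--Popov linear matrix inequality (LMI) is solvable. The standard barrier for this cone is defined implicitly, through the analytic center of the LMI. The new one needs only the two extremal solutions of the Riccati equation and two values of the Popov function. For real systems with $n$ states and $m$ inputs it is shown to be self-concordant with parameter $n+m$, and no barrier has a smaller parameter. For complex systems the parameter $2n+m$ is obtained. It follows that the matrix variable of the LMI can be removed from interior-point methods without any loss in the iteration bound, also when it is subject to further monotone constraints. An explicit optimal barrier for matrix polynomials that are positive on an interval is obtained as well.
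\end{abstract}

\section{Introduction}
We study optimization over sets of \emph{passive} linear systems. Consider
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $A\in\C^{n\times n}$, $B\in\C^{n\times m}$, $C\in\C^{m\times n}$ and $D\in\C^{m\times m}$. If $A$ is asymptotically stable, then strict passivity amounts to the existence of a Hermitian solution $X$ of the \emph{Kalman--Yakubovich--Popov (KYP) inequality}
\begin{equation}\label{lmi}
W(X,M):=M-\begin{bmatrix}A^\h X+XA&XB\\ B^\h X&0\end{bmatrix}\succ0,
\qquad M=\begin{bmatrix}Q&C^\h\\ C&R\end{bmatrix},
\end{equation}
for $Q=0$ and $R=D+D^\h$. Other weights $M$ express bounds on the $H_\infty$ norm, integral quadratic constraints, or the positivity of matrix polynomials. In passivity enforcement, robustness analysis and filter design, the unknown is $M$, and $X$ is only a certificate. The feasible set is then a section of the convex cone
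\[
\K:=\{M=M^\h \mid W(X,M)\succ0\text{ for some }X=X^\h\}.
\]

Interior-point methods require a \emph{self-concordant barrier} for this cone, and their number of Newton steps is proportional to the square root of its \emph{parameter} \cite{NesN94}. The standard choice is
\begin{equation}\label{center}
b(M):=\min\{-\ln\det W(X,M)\mid W(X,M)\succ0\},
\end{equation}
which has parameter $n+m$. The minimizer is the \emph{analytic center} of \eqref{lmi}, see \cite{BeaMV19,GenNV99}. Its computation is the subject of the paper \cite{BanMNV19} by Bankmann, Mehrmann, Nesterov and Van Dooren, which is our starting point. The center satisfies a cubic matrix equation, and each step of their Newton method is a linear system in $n^2$ unknowns. In contrast, the extremal solutions $X_-\prec X_+$ of the Riccati equation, which lie on the boundary of the solution set, come from one eigenvalue problem of order $2n$.

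In this paper we show that these two boundary points can take the place of the center. Let $\Phi_M(\omega)$ be the Popov function of $M$, defined in \eqref{popov} below. Our main result, Theorem~\ref{main}, states that for real data
\begin{equation}\label{barrier}
f(M):=-\ln\det\bigl(X_+(M)-X_-(M)\bigr)-\tfrac12\ln\det\Phi_M(0)-\tfrac12\ln\det\Phi_M(\infty)
\end{equation}
\emph{is a self-concordant barrier with parameter $n+m$}. By Theorem~\ref{lower}, this value is optimal for every controllable pair $(A,B)$. For complex data, a different weighting of the terms gives the parameter $2n+m$.

The removal of $X$ from \eqref{lmi} has been pursued in several ways. One can work on the dual cone, which has an explicit barrier \cite{GenHNV03,Nes00,PapY19}, or eliminate $X$ from the Newton equations \cite{VanBWHR05}; in the latter approach a dense system in $O(nm+m^2)$ unknowns remains. Cutting plane methods use Riccati equations as an oracle \cite{WalKH08}, but their number of steps grows with the number of design variables. Kao and Megretski \cite{KaoM07} built a barrier from a frequency-domain integral. The closest earlier work is that of Gramlich, Holicki, Scherer and Ebenbauer \cite{GraHSE23}. They introduced the function $-\ln\det(X_+-X_-)-\ln\det R$, proved that it is convex and tends to infinity at the boundary, and used it to solve problems with thousands of states. They do not prove self-concordance or a bound on the number of steps. Our results imply that twice their function is self-concordant, while the function itself in general is not.

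For scalar polynomials, Faybusovich \cite{Fay02} evaluated the universal barrier in terms of Pfaffians. The parameter of that barrier is the dimension of the cone \cite{BubE19}, which is optimal for real data with $m=1$. For general $m$ the space of real Popov functions has dimension $nm+m(m+1)/2$, and we know of no earlier explicit barrier for $\K$ that was proved to be self-concordant with parameter $O(n+m)$.

Section~\ref{sec:prelim} collects the facts that we need. In Section~\ref{sec:barrier} we prove self-concordance in the continuous- and the discrete-time case. In Section~\ref{sec:numerical} we admit further constraints on $X$ and bound the cost of the resulting path-following method. Section~\ref{sec:bounds} contains the lower bound for the parameter, and examples which show that the weights in \eqref{barrier} cannot be decreased. Derivatives of the Riccati solutions and the bilinear transformation are treated in two appendices.

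\section{Preliminaries}\label{sec:prelim}
The real vector space of Hermitian $n\times n$ matrices is written $\Hs_n$, and $\succ$, $\succeq$ refer to its semidefinite order. For a square matrix $T$ we put $\Re T=(T+T^\h)/2$ and $\Im T=(T-T^\h)/(2\imath)$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

We assume throughout that $(A,B)$ is controllable and that $A$ has no eigenvalue on the imaginary axis, respectively on the unit circle in discrete time. The second assumption can always be achieved by a state feedback, which acts on the LMI as a congruence and leaves its solution set unchanged.

\subsection{Popov functions and Riccati equations, continuous-time}
For $M\in\Hs_{n+m}$ and $\omega\in\R\cup\{\infty\}$, the \emph{Popov function} is
\begin{equation}\label{popov}
\Phi_M(\omega):=\begin{bmatrix}G(\omega)\\ I\end{bmatrix}^\h M\begin{bmatrix}G(\omega)\\ I\end{bmatrix},
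\qquad G(\omega):=(\imath\omega I-A)^{-1}B,
\end{equation}
so that $\Phi_M(\infty)=R$. It does not change when $M$ is replaced by $W(X,M)$.

We use the following classical results \cite{LanR95,Ran96,Wil71}. One has $M\in\K$ if and only if $\Phi_M(\omega)\succ0$ for all $\omega\in\R\cup\{\infty\}$. In this case the equation
\[
\mathsf{Ricc}(X):=Q-A^\h X-XA-(C^\h-XB)R^{-1}(C-B^\h X)=0
\]
has unique Hermitian solutions $X_-$ and $X_+$ for which
\[
A_\pm:=A-BF_\pm,\qquad F_\pm:=R^{-1}(C-B^\h X_\pm),
\]
have their spectra in the open left ($A_-$) and right ($A_+$) half plane. Every solution of $W(X,M)\succeq0$ satisfies $X_-\preceq X\preceq X_+$, and
\begin{equation}\label{factor}
W(X_\pm,M)=\begin{bmatrix}F_\pm&I\end{bmatrix}^\h R\begin{bmatrix}F_\pm&I\end{bmatrix}.
\end{equation}
The matrices $X_\pm$ are real for real data. They are positively homogeneous in $M$, and real analytic by the implicit function theorem. We call $\Gamma(M):=X_+(M)-X_-(M)$ the \emph{gap}. It is well known that its inverse is a Gramian, and we need this fact in the following form.

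\begin{lemma}\label{gap}
For $M\in\K$ one has $\Gamma(M)\succ0$ and
\begin{equation}\label{gapint}
\Gamma(M)^{-1}=\frac1{2\pi}\int_\R G(\omega)\Phi_M(\omega)^{-1}G(\omega)^\h\,d\omega .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{factor} we have $\Phi_M=(I+F_-G)^\h R(I+F_-G)$, and $G(I+F_-G)^{-1}=(\imath\omega I-A_-)^{-1}B$. The right-hand side $S$ of \eqref{gapint} therefore solves $A_-S+SA_-^\h+BR^{-1}B^\h=0$, and $S\succ0$ by controllability. The expression
\[
\mathsf{Ricc}(X_-+Y)=-A_-^\h Y-YA_--YBR^{-1}B^\h Y
\]
vanishes for $Y=S^{-1}$. The closed loop matrix of this solution is $-SA_-^\h S^{-1}$, so $X_-+S^{-1}=X_+$.
\end{proof}

\subsection{Popov functions and Riccati equations, discrete-time}
For $x_{k+1}=Ax_k+Bu_k$, the matrix in \eqref{lmi} is replaced by
\[
W_d(X,M):=M-\begin{bmatrix}A^\h XA-X&A^\h XB\\ B^\h XA&B^\h XB\end{bmatrix},
\]
and $\K_d$ denotes the corresponding cone. The Popov function $\Phi^d_M(\theta)$ is defined as in \eqref{popov}, with $G_d(\theta):=(e^{\imath\theta}I-A)^{-1}B$. For $M\in\K_d$, the inequality $W_d(X,M)\succeq0$ has a smallest solution $X_-$ and a largest solution $X_+$, and the gap $\Gamma_d:=X_+-X_-$ satisfies
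\begin{equation}\label{gapd}
\Gamma_d(M)^{-1}=\frac1{2\pi}\int_{-\pi}^{\pi}G_d(\theta)\Phi^d_M(\theta)^{-1}G_d(\theta)^\h\,d\theta .
\end{equation}
These statements are reduced to the continuous-time case in Appendix~\ref{app:cayley}, which also provides a Riccati equation for $X_\pm$.

\subsection{Self-concordant barriers}
A smooth convex function $g$ on an open convex set is a \emph{self-concordant barrier with parameter $\nu$} if it tends to $+\infty$ at every boundary point and
\begin{equation}\label{sc}
|g'''|\le2(g'')^{3/2},\qquad (g')^2\le\nu g''
\end{equation}
hold for its derivatives along every line \cite{Nes04,NesN94}. We allow $g''=0$ along lines that are contained in the domain. The definition is preserved under affine substitutions, and under partial minimization as in \eqref{center}.

If the domain is a cone and $g(\tau M)=g(M)-\nu\ln\tau$ for $\tau>0$, then the second inequality in \eqref{sc} follows from convexity. Indeed, differentiation gives $Dg(M)[N]=-D^2g(M)[M,N]$ and $D^2g(M)[M,M]=\nu$, and the Cauchy--Schwarz inequality applies.

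\section{The Riccati barrier}\label{sec:barrier}
For $\alpha>0$ and $\beta,\gamma\ge0$ we consider on $\K$ the function
\[
f_{\alpha,\beta,\gamma}(M):=-\alpha\ln\det\Gamma(M)-\beta\ln\det\Phi_M(0)-\gamma\ln\det\Phi_M(\infty),
\]
so that \eqref{barrier} is $f=f_{1,1/2,1/2}$.

Along a line, the barrier of the semidefinite cone is a sum of terms $-\ln(1+t\lambda_j)$, and this makes its self-concordance evident. The same holds for hyperbolic polynomials \cite{Gul97}. The determinant of the gap is only an algebraic function, and we replace the sum by an integral. The tool for this is the exponential representation of functions with positive imaginary part \cite{AroD56}. The density in this integral is analogous to the xi function of Gesztesy and Simon \cite{GesS96}, which equals $1/2$ on the spectral bands of a periodic Schr\"odinger operator. The main step is to bound the density from below by counting the real zeros of a Popov function.

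\subsection{The continuous-time case}
Fix $M\in\K$ and a direction $N\in\Hs_{n+m}$, and set
\[
H(\omega):=\Phi_M(\omega)^{-1/2}\Phi_N(\omega)\Phi_M(\omega)^{-1/2},\qquad
\sigma:=\max_{\omega\in\R\cup\{\infty\}}\|H(\omega)\|_2 .
\]
Then $M+tN\in\K$ whenever $|t|\sigma<1$. Let $J$ be the smallest closed interval that contains $0$ and the eigenvalues of all the matrices $H(\omega)$. It is contained in $[-\sigma,\sigma]$, and it contains $[0,\sigma]$ or $[-\sigma,0]$.

For $\lambda\ne0$, let $\kappa(\omega,\lambda)$ be the number of eigenvalues $h$ of $H(\omega)$ with $h/\lambda>1$. This is also the number of negative eigenvalues of $\Phi_{M-N/\lambda}(\omega)$. Since $\ln(1+th)=\int_0^h t(1+t\lambda)^{-1}d\lambda$, we have for $|t|\sigma<1$
\begin{equation}\label{point}
\ln\det\Phi_{M+tN}(\omega)=\ln\det\Phi_M(\omega)+\int_J\kappa(\omega,\lambda)\frac{t\sgn\lambda}{1+t\lambda}\,d\lambda .
\end{equation}

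To obtain a formula of the same kind for the gap, put $V:=G\Phi_M^{-1/2}$ and
\[
T(\zeta):=\frac1{2\pi}\int_\R V(\omega)\bigl(H(\omega)-\zeta I\bigr)^{-1}V(\omega)^\h\,d\omega,\qquad\zeta\in\C\setminus J .
\]
This function is holomorphic. For $\Im\zeta>0$ we have $\Im T(\zeta)\succ0$, because $\int VV^\h d\omega\succ0$ by Lemma~\ref{gap}. Hence the eigenvalues of $T(\zeta)$ lie in the open upper half plane. With the principal logarithm, $\psi(\zeta):=\tr\Log T(\zeta)$ is therefore holomorphic for $\Im\zeta>0$, and $0<\Im\psi<n\pi$. Such a function has finite boundary values $\psi(\lambda+\imath0)$ for almost all $\lambda\in\R$, and
\begin{equation}\label{herglotz}
\psi(\zeta)=c+\int_\R\Bigl(\frac1{\lambda-\zeta}-\frac\lambda{1+\lambda^2}\Bigr)\xi(\lambda)\,d\lambda,
\qquad \xi(\lambda):=\frac1\pi\Im\psi(\lambda+\imath0)\in[0,n],
\end{equation}
with a real constant $c$, see \cite{AroD56}.

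\begin{lemma}\label{repr}
Let $\eta(\lambda):=\xi(\lambda)$ for $\lambda<0$ and $\eta(\lambda):=n-\xi(\lambda)$ for $\lambda>0$. Then, for $|t|\sigma<1$,
\begin{equation}\label{gaprepr}
\ln\det\Gamma(M+tN)=\ln\det\Gamma(M)+\int_J\eta(\lambda)\frac{t\sgn\lambda}{1+t\lambda}\,d\lambda .
\end{equation}
\end{lemma}
\begin{proof}
To the left of $J$ we have $T(\lambda)\succ0$ and $\xi=0$. To the right of $J$ we have $T(\lambda)\prec0$ and $\xi=n$. Thus $\eta$ vanishes outside $J$. The function $n\Log(-1/\zeta)$ has a representation \eqref{herglotz} with density $0$ for $\lambda<0$ and $n$ for $\lambda>0$. We subtract it from $\psi$ and take exponentials, which gives
\[
\det\bigl(-\zeta T(\zeta)\bigr)=c_1\exp\Bigl(-\int_J\frac{\eta(\lambda)\sgn\lambda}{\lambda-\zeta}\,d\lambda\Bigr)
\]
with a constant $c_1$. By continuity, this also holds for real $\zeta\notin J$. For $\zeta=-1/t$, Lemma~\ref{gap} gives $-\zeta T(\zeta)=\Gamma(M+tN)^{-1}$. The limit $t\to0$ shows that $c_1=\det\Gamma(M)^{-1}$, and \eqref{gaprepr} follows.
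\end{proof}

If $T$ is invertible and $\Im T\succeq0$, then each eigenvalue of $T$ has an argument in $[0,\pi]$. The sum $\Theta(T)$ of these arguments is continuous on the set of all such matrices.

\begin{lemma}\label{phase}
Let $T\in\C^{n\times n}$ be invertible with $\Im T\succeq0$. If $x^\h(\Re T)x=0$ for all $x$ in a subspace of dimension $k$, then
\[
k\pi/2\le\Theta(T)\le n\pi-k\pi/2 .
\]
\end{lemma}
\begin{proof}
Replacing $T$ by $T+\imath\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume that $Y:=\Im T\succ0$. Let $e_1,\dots,e_n$ be the eigenvalues of $Y^{-1/2}(\Re T)Y^{-1/2}$. Both $\Theta(T)$ and $\sum_j\arg(e_j+\imath)$ are continuous arguments of $\det T$ on the convex set $\{T\mid\Im T\succ0\}$. They agree at $T=\imath I$, and hence everywhere. By the Courant--Fischer theorem, at least $k$ of the $e_j$ are nonpositive and at least $k$ are nonnegative. So at least $k$ of the angles $\arg(e_j+\imath)\in(0,\pi)$ are at least $\pi/2$, and at least $k$ of them are at most $\pi/2$.
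\end{proof}

Now let $\lambda\in\R$ not be an eigenvalue of $H(\infty)$. Denote the blocks of $N-\lambda M$ by $Q_\lambda$, $C_\lambda$, $R_\lambda$, so that $R_\lambda$ is invertible, and consider the pencil
\[
L(\omega):=\begin{bmatrix}0&A-\imath\omega I&B\\ A^\h+\imath\omega I&Q_\lambda&C_\lambda^\h\\ B^\h&C_\lambda&R_\lambda\end{bmatrix}.
\]
For real $\omega$, add the second block column times $G(\omega)$ to the third, and carry out the conjugate row operation. This annihilates the blocks $(1,3)$ and $(3,1)$ and turns the block $(3,3)$ into $\Phi_{N-\lambda M}(\omega)$. It follows that
\begin{equation}\label{detL}
\det L(\omega)=(-1)^n|\det(A-\imath\omega I)|^2\det\Phi_{N-\lambda M}(\omega),
\end{equation}
and that the block $(2,2)$ of $L(\omega)^{-1}$ is
\begin{equation}\label{rho}
\rho(\omega):=G\,\Phi_{N-\lambda M}^{-1}G^\h=V(H-\lambda I)^{-1}V^\h .
\end{equation}
By \eqref{detL}, $\det L$ is a real polynomial of degree exactly $2n$. Hence $\det\Phi_{N-\lambda M}$ has an even number of real zeros, counted with multiplicity. We denote this number by $2k(\lambda)$.

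\begin{lemma}\label{cross}
For almost all $\lambda\in\R$ one has $\eta(\lambda)\ge k(\lambda)/2$.
\end{lemma}
\begin{proof}
The Hermitian matrix $H(\omega)$ is real analytic on $\R$. By Rellich's theorem \cite[Ch.~II, \S6]{Kat76}, it has real analytic eigenvalues $h_j(\omega)$ and orthonormal eigenvectors $u_j(\omega)$. With $E_j:=Vu_ju_j^\h V^\h$, which is Hermitian, analytic and integrable, we get
\[
T(\zeta)=\frac1{2\pi}\sum_{j=1}^m\int_\R\frac{E_j(\omega)}{h_j(\omega)-\zeta}\,d\omega .
\]
We exclude the eigenvalues of $H(\infty)$, the critical values of the functions $h_j$, and the points at which $\psi$ has no finite boundary value. Together they form a null set.

For any other $\lambda$, each function $h_j-\lambda$ is bounded away from zero for large $|\omega|$ and has finitely many zeros, all of them simple. Near each zero we use $h_j$ as the variable of integration and apply the Sokhotski--Plemelj formula. This shows that $T_0:=T(\lambda+\imath0)$ exists and equals
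\[
T_0=\frac1{2\pi}\,\mathrm{p.v.}\!\int_\R\rho(\omega)\,d\omega+\frac\imath2\sum_{j}\ \sum_{h_j(\omega)=\lambda}\frac{E_j(\omega)}{|h_j'(\omega)|}.
\]
Here we have used that the principal value at a simple pole is invariant under a smooth change of variable. The first term is $\Re T_0$, and $\Im T_0\succeq0$. Moreover, $\det T_0=e^{\psi(\lambda+\imath0)}\ne0$, so that $\pi\xi(\lambda)=\Theta(T_0)$.

We evaluate the principal value by residues. The function $\rho$ is rational and is $O(|\omega|^{-2})$ at infinity. Its real poles are simple and have Hermitian residues. Let $U_0$ be the sum of these residues, and let $U$ be the sum of the residues in the open upper half plane. Then $\Re T_0=\imath U+\frac\imath2U_0$. Taking Hermitian parts removes $U_0$, and so
\begin{equation}\label{reT}
\Re T_0=\tfrac\imath2\,(U-U^\h).
\end{equation}

Write $k=k(\lambda)$. The real polynomial $\det L$ has degree $2n$ and $2k$ real zeros, so it has $n-k$ zeros in the open upper half plane. By the Weierstrass canonical form of a regular pencil, the residue of $L^{-1}$ at a zero of multiplicity $\mu$ has rank $\mu$. Since $\rho$ is a block of $L^{-1}$, we conclude that $\rank U\le n-k$. By \eqref{reT}, the form $x^\h(\Re T_0)x$ vanishes on $\ker U$, whose dimension is at least $k$. Lemma~\ref{phase} now gives $k/2\le\xi(\lambda)\le n-k/2$, which is the assertion for both signs of $\lambda$.
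\end{proof}

We call a real linear subspace $\Ss\subseteq\Hs_{n+m}$ \emph{even} if it meets $\K$ and $\det\Phi_M(-\omega)=\det\Phi_M(\omega)$ for all $M\in\Ss$ and $\omega\in\R$. If $A$ and $B$ are real, then the real symmetric matrices form an even subspace, since $\Phi_M(-\omega)=\Phi_M(\omega)^{\mathsf T}$.

\begin{theorem}\label{main}
Let $\nu:=\alpha n+(\beta+\gamma)m$. The function $f_{\alpha,\beta,\gamma}$ is a self-concordant barrier with parameter $\nu$ for $\K\cap\Ss$ in each of the following cases.
\begin{itemize}
\item[(a)] $\Ss$ is even, $\alpha\ge1$, $\beta+\gamma\ge1$, and $\alpha/2+\min(\beta,\gamma)\ge1$.
\item[(b)] $\Ss=\Hs_{n+m}$, $\alpha\ge2$, and $\beta+\gamma\ge1$.
\end{itemize}
In both cases, for $M\in\K\cap\Ss$ and $N\in\Ss$, the function $\varphi(t):=f_{\alpha,\beta,\gamma}(M+tN)$ satisfies
\begin{equation}\label{allder}
\varphi''(0)\ge\sigma^2,\qquad|\varphi^{(j)}(0)|\le(j-1)!\,\varphi''(0)^{j/2}\quad\text{for all }j\ge3 .
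\end{equation}
In particular, \eqref{barrier} has parameter $n+m$ for real data, and $-2\ln\det\Gamma(M)-\ln\det R$ has parameter $2n+m$ for complex data.
\end{theorem}
\begin{proof}
By \eqref{point} and \eqref{gaprepr},
\begin{equation}\label{phi}
\varphi(t)=\varphi(0)-\int_Jw(\lambda)\frac{t\sgn\lambda}{1+t\lambda}\,d\lambda,\qquad
w(\lambda):=\alpha\eta(\lambda)+\beta\kappa(0,\lambda)+\gamma\kappa(\infty,\lambda).
\end{equation}
We first show that
\begin{equation}\label{wone}
w(\lambda)\ge1\quad\text{for almost all }\lambda\in J .
\end{equation}
Let $\lambda\ne0$ be an interior point of $J$ that is not an eigenvalue of $H(0)$ or $H(\infty)$ and for which Lemma~\ref{cross} holds. By the definition of $J$, there is a frequency $\omega$ with $\kappa(\omega,\lambda)\ge1$.

If $k(\lambda)=0$, then $\Phi_{M-N/\lambda}$ is invertible on $\R\cup\{\infty\}$, so its inertia is constant. Hence $\kappa(0,\lambda)=\kappa(\infty,\lambda)\ge1$ and $w(\lambda)\ge\beta+\gamma\ge1$.

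If $k(\lambda)\ge2$, then $w(\lambda)\ge\alpha\ge1$ by Lemma~\ref{cross}.

If $k(\lambda)=1$, then $\alpha\eta(\lambda)\ge\alpha/2$, which suffices in case (b). In case (a), the function $\det\Phi_{M-N/\lambda}$ is even and does not vanish at $0$. It therefore has exactly one zero in $(0,\infty)$, and this zero is simple. Its values at $0$ and $\infty$ thus have opposite signs, so one of $\kappa(0,\lambda)$ and $\kappa(\infty,\lambda)$ is positive. It follows that $w(\lambda)\ge\alpha/2+\min(\beta,\gamma)\ge1$. This proves \eqref{wone}.

Next we expand \eqref{phi} in powers of $t$ and obtain
\[
\varphi^{(j)}(0)=(-1)^jj!\int_Jw(\lambda)\lambda^{j-1}\sgn\lambda\,d\lambda,\qquad j\ge1 .
\]
Let $J_0\subseteq J$ be one of the intervals $[0,\sigma]$ and $[-\sigma,0]$. By \eqref{wone}, $w$ is the sum of the indicator function of $J_0$ and a function $w_1\ge0$. With $e:=\int_J|\lambda|w_1(\lambda)\,d\lambda\ge0$, we get $\varphi''(0)=\sigma^2+2e$ and, for $j\ge3$,
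\[
|\varphi^{(j)}(0)|\le(j-1)!\,\bigl(\sigma^j+j\sigma^{j-2}e\bigr)\le(j-1)!\,(\sigma^2+2e)^{j/2}.
\]
The last step uses the convexity of $x\mapsto x^{j/2}$. This proves \eqref{allder}. In particular, $g:=f_{\alpha,\beta,\gamma}$ is convex and satisfies the first inequality in \eqref{sc}. The second one follows from $g(\tau M)=g(M)-\nu\ln\tau$.

Finally, let $\overline M$ be a boundary point of $\K\cap\Ss$ in $\Ss$, and take $N=\overline M-M$. For $0\le t<1$, the step $(1-t)N$ from $M+tN$ leaves $\K$. Applying \eqref{allder} at $M+tN$, we find $\varphi''(t)\ge(1-t)^{-2}$, and hence $\varphi(t)\to\infty$ as $t\to1$. If $M_i\to\overline M$ within $\K\cap\Ss$, then the gradient inequality at $M+tN$ gives
\[
\liminf_i g(M_i)\ge\varphi(t)+(1-t)\varphi'(t)\ge\varphi(t)+(1-t)\varphi'(0).
\]
Letting $t\to1$ shows that $g(M_i)\to\infty$.
\end{proof}

\subsection{The discrete-time case}
The transformation in Appendix~\ref{app:cayley} is linear in $M$, preserves the gap and real data, and maps $\Phi_M^d(\theta)$ to a continuous-time Popov function at $\omega=\tan(\theta/2)$. Theorem~\ref{main} therefore carries over, with $\theta=0$ and $\theta=\pi$ in place of $\omega=0$ and $\omega=\infty$.

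\begin{corollary}\label{disc}
Let $\Ss$ be a subspace that meets $\K_d$ and on which $\det\Phi^d_M$ is even, such as the real symmetric matrices for real $A$ and $B$. Then
\[
f_d(M):=-\ln\det\Gamma_d(M)-\tfrac12\ln\det\Phi^d_M(0)-\tfrac12\ln\det\Phi^d_M(\pi)
\]
is a self-concordant barrier with parameter $n+m$ for $\K_d\cap\Ss$. For the whole cone $\K_d$, the function $-2\ln\det\Gamma_d(M)-\ln\det\Phi^d_M(\pi)$ is a self-concordant barrier with parameter $2n+m$.
\end{corollary}

For matrix polynomials, the barrier can be written without reference to a state space.

\begin{corollary}\label{poly}
Consider the cone of polynomials $P(x)=\sum_{j=0}^dP_jx^j$, with $d\ge1$ and $P_j\in\Hs_m$, that are positive definite on $[-1,1]$. It has the self-concordant barrier
\[
\ln\det\left[\frac1\pi\int_0^\pi\cos\bigl((j-l)\theta\bigr)P(\cos\theta)^{-1}d\theta\right]_{j,l=1}^d-\tfrac12\ln\det P(1)-\tfrac12\ln\det P(-1),
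\]
with parameter $m(d+1)$.
\end{corollary}
\begin{proof}
Let $A$ be the block down-shift of order $n=md$ and let $B=[\,I_m\ 0\ \cdots\ 0\,]^{\mathsf T}$. The blocks of $G_d(\theta)$ are then $e^{-\imath j\theta}I_m$, $j=1,\dots,d$, so every Hermitian trigonometric polynomial of degree at most $d$ is a Popov function. Choose a linear map $P\mapsto M$ with $\Phi_M^d(\theta)=P(\cos\theta)$. Corollary~\ref{disc} applies to its range, and by \eqref{gapd} the block Toeplitz matrix in the statement is $\Gamma_d(M)^{-1}$.
\end{proof}

\section{Numerical optimization with the Riccati barrier}\label{sec:numerical}
In this section all data are real and time is continuous. The discrete-time case follows from Appendix~\ref{app:cayley}, and complex data are treated in the same way with $f_{2,0,1}$. We consider the problem
\begin{equation}\label{sdp}
\inf\,\bigl\{c^{\mathsf T}v\ \big|\ W(X,M(v))\succ0,\ \ E(v)+\Pm(X)\succ0\bigr\}
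\end{equation}
in the unknowns $v\in\R^p$ and $X=X^{\mathsf T}$. Here $M(v)$ and $E(v)$ are affine symmetric matrix functions, $E$ has order $r\ge0$, and $\Pm$ is a linear map such that $X\succeq0$ implies $\Pm(X)\succeq0$.

The second constraint covers LMIs in $v$ alone and the condition $X\succ0$ of state feedback synthesis. With one more scalar variable, it also covers a cost term $-\tr(\Sigma X)$ with $\Sigma\succeq0$. Thus \eqref{sdp} includes the problem class of \cite{GraHSE23}.

\subsection{Constraints on the matrix variable}
For $M\in\K$, the matrix $X_+(M)$ is an upper bound for the solutions of \eqref{lmi}. It is also a limit of such solutions, as one sees by joining it to one of them by a segment. As in \cite{GraHSE23}, it follows that $v$ is feasible if and only if $(M(v),E(v))$ lies in the open convex cone
\[
\widehat\K:=\{(M,E)\mid M\in\K,\ \ Y:=E+\Pm(X_+(M))\succ0\}.
\]
The next proof follows the calculus of compatible maps of Nesterov and Nemirovskii \cite[Ch.~5]{NesN94}.

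\begin{theorem}\label{mono}
The function $\hat f(M,E):=f(M)-\ln\det Y$ is a self-concordant barrier for $\widehat\K$ with parameter $n+m+r$.
\end{theorem}
\begin{proof}
Consider a line whose direction has the $M$-component $N$, and denote derivatives along it by primes. Put $Y_j:=Y^{-1/2}Y^{(j)}Y^{-1/2}$ and $s:=(f'')^{1/2}$, so that $s\ge\sigma$ by \eqref{allder}. Lemma~\ref{compat} and the positivity of $\Pm$ give $Y_2\preceq0$ and $\pm Y_3\preceq-3sY_2$. Let $a:=\|Y_1\|_F$ and $e:=-\tr Y_2\ge0$. Then
\[
\hat f''=s^2+a^2+e,\qquad \hat f'''=f'''-2\tr Y_1^3+3\tr(Y_1Y_2)-\tr Y_3 .
\]
Hence $\hat f$ is convex, and
\[
|\hat f'''|\le2s^3+2a^3+3(a+s)e=(a+s)\bigl(3\hat f''-(a+s)^2\bigr)\le2(\hat f'')^{3/2},
\]
where the last step is a maximization over $a+s\ge0$. The parameter follows from homogeneity.

The extremal property shows that $X_+(M)\preceq X_+(\tau I)$ if $M\preceq\tau I$. So $-\ln\det Y$ is bounded below along any sequence that converges to a boundary point $(\overline M,\overline E)$. If $\overline M\notin\K$, then $f\to\infty$ along the sequence. Otherwise $f$ stays bounded and $\det Y\to0$. In both cases $\hat f\to\infty$.
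\end{proof}

\subsection{The Newton step}
The first derivatives $X_\pm'$ and $F_\pm'$ in a given direction require two Lyapunov equations, see \eqref{first}. The second derivatives of $X_\pm$ enter $\hat f''$ only through the terms $\tr(\Gamma^{-1}X_-'')$ and $-\tr\bigl((\Gamma^{-1}+\Pm^*(Y^{-1}))X_+''\bigr)$, where $\Pm^*$ is the adjoint of $\Pm$. Define $\Sigma_\pm\succ0$ by
\[
A_-\Sigma_-+\Sigma_-A_-^\h=-\Gamma^{-1},\qquad A_+\Sigma_++\Sigma_+A_+^\h=\Gamma^{-1}+\Pm^*(Y^{-1}).
\]
These two matrices do not depend on the direction. With \eqref{second} we obtain
\begin{equation}\label{hess}
\begin{aligned}
\hat f''={}&\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}\|_F^2+\|Y_1\|_F^2+\tfrac12\|H(0)\|_F^2+\tfrac12\|H(\infty)\|_F^2\\
&+2\|R^{1/2}F_-'\Sigma_-^{1/2}\|_F^2+2\|R^{1/2}F_+'\Sigma_+^{1/2}\|_F^2 .
\end{aligned}
\end{equation}
Every matrix inside a norm is linear in the direction. The Hessian with respect to $v$ is therefore the Gram matrix of $p$ vectors of length $O((n+m+r)^2)$.

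\subsection{Convergence}
Suppose that the set $\mathbb V$ of feasible $v$ is bounded and that a point $v_0\in\mathbb V$ is known. Let $\delta\in(0,1]$ be such that $v_0-\delta(v-v_0)\in\mathbb V$ for all $v\in\mathbb V$. For any self-concordant barrier for $\mathbb V$ with parameter $\nu$, the short-step path-following method started at $v_0$ needs $O(\sqrt\nu\,\ln(\nu/(\delta\varepsilon)))$ Newton steps to reach the accuracy $\varepsilon\in(0,1)$, relative to the range of the objective on $\mathbb V$ \cite[Section~2.4]{Ren01}.

\begin{corollary}\label{cost}
Under these assumptions, and with $\nu=n+m+r$, problem \eqref{sdp} is solved to relative accuracy $\varepsilon$ by $O(\sqrt\nu\,\ln(\nu/(\delta\varepsilon)))$ Newton steps in the variable $v$ alone. Each step requires one Riccati equation and $2p+3$ Lyapunov equations of order $n$, $O(p)$ evaluations of $\Pm$ or $\Pm^*$, and $O(p\nu^3+p^2\nu^2+p^3)$ further operations.
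\end{corollary}
\begin{proof}
Apply the quoted bound to $\hat f(M(v),E(v))$. One Riccati equation gives $X_-$, and the Lyapunov equation in the proof of Lemma~\ref{gap} gives $X_+$. Two further equations give $\Sigma_\pm$, and $2p$ equations give the partial derivatives of $X_\pm$. It remains to form the gradient and the Gram matrix \eqref{hess}, and to solve a linear system of order $p$.
\end{proof}

The bound on the number of steps is the same as for the logarithmic barrier of \eqref{sdp} in the variables $(v,X)$, whose Newton systems have $p+n(n+1)/2$ unknowns.

\section{Lower bounds for the barrier parameter}\label{sec:bounds}

\subsection{Optimality of the parameter}
We use the following criterion \cite[Theorem~4.3.1]{Nes04}. Let $M$ be a point of an open convex set and let $N_1,\dots,N_q$ be recession directions. Suppose that $M-\sum_iN_i$ lies in the closure of the set and that, for some $\tau>0$, none of the points $M-\tau N_i$ lies in the set. Then every self-concordant barrier for the set has parameter at least $q/\tau$.

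\begin{theorem}\label{lower}
Every self-concordant barrier for $\K$ has parameter at least $n+m$. If $A$ and $B$ are real, then the same holds for the cone of real matrices in $\K$.
\end{theorem}
\begin{proof}
By the Brunovsk\'y form \cite{Bru70}, there are integers $n_j\ge0$ with $n_1+\dots+n_m=n$, and linear coordinates $z_{jl}$, $1\le j\le m$, $0\le l\le n_j$, on the space of pairs $(x,u)$, in which the equation $sx=Ax+Bu$ reads $z_{jl}=s^lz_{j0}$. The coordinates are real for real data.

For $0<\varepsilon<1$, let $N_{jl}\succeq0$ be the matrix of the form $\varepsilon^{l^2}|z_{jl}|^2$. These $n+m$ matrices are recession directions of $\K$. Their sum $M$ is positive definite and so lies in $\K$, and $M-\sum N_{jl}=0$ lies in the closure of $\K$.

Fix $j$ and $l$, and let $\omega=\varepsilon^{-l}$. Take the solution of $\imath\omega x=Ax+Bu$ with $z_{j0}=1$ and $z_{i0}=0$ for $i\ne j$. On this vector the form $N_{jk}$ has the value $\varepsilon^{-l^2}\varepsilon^{(k-l)^2}$. The value of $M$ is therefore at most $\tau$ times the value of $N_{jl}$, where $\tau:=1+2\varepsilon/(1-\varepsilon)$. Since $x=G(\omega)u$ and $u\ne0$, the Popov function of $M-\tau N_{jl}$ is not positive definite at $\omega$. The criterion gives $\nu\ge(n+m)/\tau$, and we let $\varepsilon\to0$.
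\end{proof}

\begin{remark}
The bound holds in discrete time by Appendix~\ref{app:cayley}. It also holds for the cone of strictly passive pairs $(C,D)$ when $A$ is asymptotically stable. Indeed, if $A^\h X_Q+X_QA=Q$, then $M\mapsto W(X_Q,M)$ is a linear projection onto the subspace $Q=0$ that preserves $\Phi_M$, so a barrier for that cone induces one for $\K$. Finally, the same proof with the polynomials $\varepsilon^{l^2}(1-x)^l(1+x)^{d-l}$, placed in each diagonal position, shows that the parameter in Corollary~\ref{poly} is optimal.
\end{remark}

\subsection{Examples in closed form}

\begin{example}\label{ex1}
Let $m=1$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A_-$. If they are distinct, then in a basis of eigenvectors the Gramian $\Gamma^{-1}$ is a diagonally scaled Cauchy matrix. Cauchy's determinant formula gives
\[
\det\Gamma=\frac{R^n\prod_{j,l}|\mu_j+\bar\mu_l|}{|\det[\,B\ AB\ \cdots\ A^{n-1}B\,]|^2},
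\]
where we have used that the denominator is invariant under feedback. By continuity, this also holds for multiple eigenvalues. Since $\Phi_M(0)=R\,|\det A_-/\det A|^2$, we obtain for real data
\[
f(M)=-(n+1)\ln R-2\sum_{j\le l}\ln|\mu_j+\mu_l|+\text{const}.
\]
So the optimal barrier can be read off from $R$ and the stable spectral zeros.

Write $\Phi_M(\omega)=(q_0+q_1\omega^2+\dots+q_n\omega^{2n})/|\det(\imath\omega I-A)|^2$. Up to constants, we find
\begin{align}
n=1:\quad f_{\alpha,\beta,\gamma}&=-(\tfrac\alpha2+\beta)\ln q_0-(\tfrac\alpha2+\gamma)\ln q_1,\label{none}\\
n=2:\quad f_{\alpha,\beta,\gamma}&=-\alpha\ln\bigl(q_1+2\sqrt{q_0q_2}\bigr)-(\tfrac\alpha2+\beta)\ln q_0-(\tfrac\alpha2+\gamma)\ln q_2.\label{ntwo}
\end{align}
For $n=2$, $f$ is the known barrier for the hypograph of the geometric mean. It differs from the barrier \eqref{center}, which in this case is $-\ln\max(q_0q_2-y^2)(q_1+2y)$ up to a constant, the maximum being taken over $y^2\le q_0q_2$. For $q_0=q_2=1$ and $q_1=-2+\delta$ with $\delta\downarrow0$, we have $f=-\ln\delta+O(1)$, whereas $b=-2\ln\delta+O(1)$.
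\end{example}

\begin{example}\label{ex2}
Let $m=2$, let $A$ be real and asymptotically stable, and let $B=[\,b_1\ b_2\,]$ be real, with $(A,b_1)$ controllable and $b_2\ne0$. For $M=\diag(0,1,t)$, Lemma~\ref{gap} gives $\Gamma^{-1}=S_1+S_2/t$, where $S_j$ is the controllability Gramian of $(A,b_j)$. Thus
\[
\varphi(t):=f_{\alpha,\beta,\gamma}(M)=\alpha\ln\det(S_1+S_2/t)-(\beta+\gamma)\ln t .
\]
The first term is analytic in $1/t$ near $0$ and has a positive derivative there. As $t\to\infty$, the quotient $|\varphi'''|/(\varphi'')^{3/2}$ therefore tends to $2/\sqrt{\beta+\gamma}$, and to infinity if $\beta+\gamma=0$. In particular, no multiple of $-\ln\det\Gamma$ alone is self-concordant for this system.
\end{example}

These examples show that Theorem~\ref{main} describes all the weights that work for every system. The function $-c\ln t$ with $c>0$ satisfies the first inequality in \eqref{sc} only for $c\ge1$. Hence \eqref{ntwo}, Example~\ref{ex2} and \eqref{none} force the three conditions in (a). For complex weights $M$, take $A=-1$, $B=1$ and $\Phi_M(\omega)=(1+2t\omega+\omega^2)/(1+\omega^2)$. Then $f_{\alpha,\beta,\gamma}=-\frac\alpha2\ln(1-t^2)+\text{const}$, and the limit $t\to1$ forces $\alpha\ge2$ in (b).

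\section{Concluding remarks}
We have shown that, for real systems in continuous or discrete time, the gap of the Riccati equation together with two values of the Popov function gives a self-concordant barrier for the KYP cone. Its parameter $n+m$ equals that of the barrier defined by the analytic center, and it cannot be improved. Path-following methods based on Riccati and Lyapunov equations thus have the same iteration bound as methods that keep the matrix variable.

For general complex data our parameter $2n+m$ is within a factor of two of the optimal value, and we do not know an explicit barrier that attains $n+m$. The operation counts assume exact solutions of the matrix equations. We have not analyzed rounding errors.

\begin{thebibliography}{99}
\bibitem{AroD56} N.~Aronszajn and W.~F. Donoghue. On exponential representations of analytic functions in the upper half-plane with positive imaginary part. \emph{J. Analyse Math.}, 5:321--388, 1956/57.
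\bibitem{BanMNV19} D.~Bankmann, V.~Mehrmann, Y.~Nesterov, and P.~Van Dooren. Computation of the analytic center of the solution set of the linear matrix inequality arising in continuous- and discrete-time passivity analysis. arXiv:1904.08202, 2019.
\bibitem{BeaMV19} C.~Beattie, V.~Mehrmann, and P.~Van Dooren. Robust port-Hamiltonian representations of passive systems. \emph{Automatica}, 100:182--186, 2019.
\bibitem{Bru70} P.~Brunovsk\'y. A classification of linear controllable systems. \emph{Kybernetika}, 6:173--188, 1970.
\bibitem{BubE19} S.~Bubeck and R.~Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.}, 44:264--276, 2019.
\bibitem{Fay02} L.~Faybusovich. Self-concordant barriers for cones generated by Chebyshev systems. \emph{SIAM J. Optim.}, 12:770--781, 2002.
\bibitem{GenHNV03} Y.~Genin, Y.~Hachez, Y.~Nesterov, and P.~Van Dooren. Optimization problems over positive pseudopolynomial matrices. \emph{SIAM J. Matrix Anal. Appl.}, 25:57--79, 2003.
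\bibitem{GenNV99} Y.~Genin, Y.~Nesterov, and P.~Van Dooren. The analytic center of LMI's and Riccati equations. In \emph{Proc. European Control Conference}, 1999.
\bibitem{GesS96} F.~Gesztesy and B.~Simon. The xi function. \emph{Acta Math.}, 176:49--71, 1996.
\bibitem{GraHSE23} D.~Gramlich, T.~Holicki, C.~W. Scherer, and C.~Ebenbauer. A structure exploiting SDP solver for robust controller synthesis. arXiv:2304.05037, 2023.
\bibitem{Gul97} O.~G\"uler. Hyperbolic polynomials and interior point methods for convex programming. \emph{Math. Oper. Res.}, 22:350--377, 1997.
\bibitem{KaoM07} C.-Y. Kao and A.~Megretski. On the new barrier function and specialized algorithms for a class of semidefinite programs. \emph{SIAM J. Control Optim.}, 46:468--495, 2007.
\bibitem{Kat76} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 2nd edition, 1976.
\bibitem{LanR95} P.~Lancaster and L.~Rodman. \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
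\bibitem{Nes00} Y.~Nesterov. Squared functional systems and optimization problems. In \emph{High Performance Optimization}, pages 405--440. Kluwer, 2000.
\bibitem{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NesN94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{PapY19} D.~Papp and S.~Y{\i}ld{\i}z. Sum-of-squares optimization without semidefinite programming. \emph{SIAM J. Optim.}, 29:822--851, 2019.
\bibitem{Ran96} A.~Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems Control Lett.}, 28:7--10, 1996.
\bibitem{Ren01} J.~Renegar. \emph{A Mathematical View of Interior-Point Methods in Convex Optimization}. SIAM, 2001.
\bibitem{VanBWHR05} L.~Vandenberghe, V.~R. Balakrishnan, R.~Wallin, A.~Hansson, and T.~Roh. Interior-point algorithms for semidefinite programming problems derived from the KYP lemma. In \emph{Positive Polynomials in Control}, pages 195--238. Springer, 2005.
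\bibitem{WalKH08} R.~Wallin, C.-Y. Kao, and A.~Hansson. A cutting plane method for solving KYP-SDPs. \emph{Automatica}, 44:418--429, 2008.
\bibitem{Wil71} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.
\end{thebibliography}

\appendix
\section{Derivatives of the extremal Riccati solutions}\label{app:der}
Let $M\in\K$ and $N\in\Hs_{n+m}$, and let primes denote derivatives along the line $M+tN$. Put $Z_\pm:=[\,I\ \ {-F_\pm^\h}\,]^\h$. By \eqref{factor}, $W(X_\pm,M+tN)Z_\pm=0$ along the line. We differentiate this identity and multiply from the left by $Z_\pm^\h$ and by $[\,0\ \ I\,]$. This gives
\begin{equation}\label{first}
A_\pm^\h X_\pm'+X_\pm'A_\pm=Z_\pm^\h NZ_\pm,\qquad RF_\pm'=[\,0\ \ I\,]\,NZ_\pm-B^\h X_\pm' .
\end{equation}
Differentiating the first equation again and inserting the second one, we get
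\begin{equation}\label{second}
A_\pm^\h X_\pm''+X_\pm''A_\pm=-2(F_\pm')^\h RF_\pm' .
\end{equation}
These formulas are known, see \cite{GraHSE23,KaoM07}. The proof of Theorem~\ref{mono} also uses the following bound for the third derivative, where $\sigma$ is as in Section~\ref{sec:barrier}.

\begin{lemma}\label{compat}
At $t=0$ one has $X_+''\preceq0$ and $\pm X_+'''\preceq-3\sigma X_+''$.
\end{lemma}
\begin{proof}
Consider the square integrable solutions $z=(x,u)$ of $\dot x=Ax+Bu$ on $(-\infty,0]$, and write $\langle z_1,z_2\rangle_M:=\int_{-\infty}^0z_1^\h Mz_2\,d\tau$. By \eqref{factor},
\[
\langle z,z\rangle_M=x(0)^\h X_+x(0)+\int_{-\infty}^0(u+F_+x)^\h R(u+F_+x)\,d\tau .
\]
Thus $x_0^\h X_+(M)x_0$ is the minimum of $\langle z,z\rangle_M$ subject to $x(0)=x_0$. It is attained by the trajectory $z_0$ with $u=-F_+x$.

Let $\mathcal Z$ be the closed subspace of $L^2$ formed by the trajectories with $x(0)=0$. Extending $z\in\mathcal Z$ by zero and taking Fourier transforms gives $\hat x=G\hat u$, so that
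\[
\langle z,z\rangle_M=\frac1{2\pi}\int_\R\hat u^\h\Phi_M\hat u\,d\omega,
\]
and likewise for $N$. Hence $\langle\cdot,\cdot\rangle_M$ is an inner product on $\mathcal Z$ that is equivalent to the one of $L^2$. With respect to it, $\langle\cdot,\cdot\rangle_N$ is represented by a self-adjoint operator $\mathcal H$ of norm at most $\sigma$. There is also an element $g\in\mathcal Z$ with $\langle z,z_0\rangle_N=\langle z,g\rangle_M$ for all $z\in\mathcal Z$, and $\langle z,z_0\rangle_M=0$ by optimality.

For $|t|\sigma<1$, we minimize $\langle z_0+z,z_0+z\rangle_{M+tN}$ over $z\in\mathcal Z$ and obtain
\[
x_0^\h X_+(M+tN)x_0=\langle z_0,z_0\rangle_M+t\langle z_0,z_0\rangle_N-t^2\langle g,(I+t\mathcal H)^{-1}g\rangle_M .
\]
Therefore $x_0^\h X_+''x_0=-2\langle g,g\rangle_M$ and $x_0^\h X_+'''x_0=6\langle g,\mathcal Hg\rangle_M$, which proves the lemma.
\end{proof}

\section{Transformation between discrete-time and continuous-time systems}\label{app:cayley}
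We use the standard bilinear transformation, see also \cite{BanMNV19}. For a discrete-time pair $(A,B)$ set
\[
A_c:=(A+I)^{-1}(A-I),\quad B_c:=\sqrt2\,(A+I)^{-1}B,\quad
Z:=\begin{bmatrix}\sqrt2\,(A+I)^{-1}&-(A+I)^{-1}B\\0&I\end{bmatrix}.
\]
The pair $(A_c,B_c)$ is controllable, and $A_c$ has no imaginary eigenvalues. Given $(x,u)$, let $x^+:=Ax+Bu$ and $x_c:=(x^++x)/\sqrt2$. Then $Z$ maps $(x_c,u)$ to $(x,u)$, and $A_cx_c+B_cu=(x^+-x)/\sqrt2$. It follows that
\[
(x^+)^\h Xx^+-x^\h Xx=2\Re\bigl(x_c^\h X(A_cx_c+B_cu)\bigr),
\]
and hence
\[
Z^\h W_d(X,M)Z=W(X,M_c),\qquad M_c:=Z^\h MZ,
\]
where $W$ is formed with $(A_c,B_c)$. The two LMIs thus have the same solutions. In particular, $M\in\K_d$ if and only if $M_c\in\K$, and $X_\pm$ are the extremal Riccati solutions for $(A_c,B_c,M_c)$.

If $x^+=e^{\imath\theta}x$ with $|\theta|<\pi$, then $A_cx_c+B_cu=\imath\omega x_c$ with $\omega=\tan(\theta/2)$. Therefore
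\[
G(\omega)=\frac{e^{\imath\theta}+1}{\sqrt2}\,G_d(\theta),\qquad\Phi_{M_c}(\omega)=\Phi_M^d(\theta),
\]
and by continuity $\Phi_{M_c}(\infty)=\Phi^d_M(\pi)$. Since $d\omega=2\,|e^{\imath\theta}+1|^{-2}d\theta$, formula \eqref{gapint} becomes \eqref{gapd}.

\end{document}
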